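# The Coefficient of Restitution of a Massless Limb in Frictionless Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of legs and fingers commonly neglect the mass of a limb and, as a separate idealization, declare impacts to be plastic. This paper asks whether the second choice is still free once the first has been made. We give a limb a mass of order $\epsilon$, let its frictionless contacts have any coefficients of restitution up to $e<1$, and follow the body into a nondegenerate configuration at which the limb jams. Simultaneous impacts may be resolved plastically, or one contact at a time in any order.

If the jammed limb has no first-order freedom left, then under bounded forces and energy the body rebounds at speed $O(\sqrt\epsilon)$. Plastic impact is then a consequence of masslessness. Suppose instead that some freedom is left, that the limb is unactuated and undamped, and that it starts near the jam with bounded velocity, outside a small neighborhood of dead center. Then the body's normal velocity is reversed up to $O(\sqrt\epsilon)$, even if every collision is plastic.

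Both results allow any number of joints, curved constraints and Zeno behavior. The two cases are separated exactly by the rank condition under which Johnson, Burden and Koditschek admit massless limbs into their hybrid model.

## 1 Introduction

An idealization is easiest to trust when it is the limit of less idealized models. The hybrid system of Johnson, Burden and Koditschek (2016), cited below as JBK, combines massless limbs with plastic impact. Its impact map is obtained by giving each limb a mass $\epsilon$, computing one plastic impact, and letting $\epsilon\to0$. A light limb caught between a heavy body and the ground does not usually undergo just one impact. It rattles, slides and accelerates, and the body feels the sum of these events. What coefficient of restitution does the body see in the limit?

For example, let a body fall vertically onto a light foot that pivots at an ankle. Heel and toe strike in turn, and the body stops dead, even if each strike has restitution $0.99$. Now carry the ankle on a light, freely turning crank. The crank is driven through its dead center and the body leaves at its incoming speed, even if each strike has restitution $0$. We show that these outcomes are instances of two general theorems.

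The rest of this section states the contributions and relates them to earlier work. Section 2 gives the assumptions. Section 3 estimates arbitrary collision sequences in a narrow cone, and Section 4 derives the two limits. Section 5 examines the hypotheses through examples, and Section 6 concludes. Two auxiliary proofs are in the Appendix.

### 1.1 Contributions of the Paper

A *jam* is a configuration at which no nearby limb posture lets the body advance. Its *mobility* $k$ is the dimension of the space of limb velocities that keep all contacts closed while the body is fixed. For one nondegenerate frictionless jam, and the class of impact laws in Assumption B, we prove the following.

- If $k=0$, the limiting impact is plastic for every $e<1$ (Theorem 1). Only bounded energy and bounded forces are required, so the limb may be actuated.
- If $k\ge1$, the limiting impact is perfectly elastic for every $e<1$ (Theorem 2). Here the applied force on the limb must be $O(\epsilon)$, and the motion must start at a small clearance $h_0$ with bounded velocity. A fraction $O(h_0^{k/2})$ of the initial limb postures is excluded.

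The condition $k=0$ is JBK's Assumption 5 (Constrained Massless Limbs) at the jam. In this setting it therefore implies, for the body, their Assumption 8 (Plastic Impact).

### 1.2 Reader's Guide

Readers interested in modeling need only Section 2, the two theorem statements and Section 5. Readers interested in inelastic billiards may prefer Section 3, which uses only hypothesis (5) and the collision rule.

### 1.3 Relation to Prior Literature

#### 1.3.1 Inelastic Collapse and Clattering

Infinitely many partially elastic collisions can add up to a plastic one (McNamara and Young, 1992). For two contacts this is a billiard problem in a wedge (Constantin et al., 1995). Goyal et al. (1998) solved it for a falling rod, and their rod with a small radius of gyration is the linear, force-free, two-contact case of Theorem 1.

With more contacts the order of collisions is no longer prescribed. Baranyai and Várkonyi (2017) give sufficient conditions for complete chatter of symmetric polygons, with linearized kinematics and no forces. Theorem 1 concerns the small-inertia limit rather than an exact threshold. In that limit it needs no symmetry or linearization, and it allows forces, sustained contact and any number of joints.

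#### 1.3.2 Billiards as Limits of Geodesic Flows

Birkhoff (1927) observed that geodesics on a flattened surface approach billiard trajectories. Kourganoff (2016) proved this for surfaces in three-space and applied it to linkages with a vanishing mass. That mechanism drives the last step of Theorem 2, where we use a perturbed form of Joachimsthal's classical integral for geodesics on quadrics.

Those results concern bilateral constraints and conserved energy. Our limb may leave its contacts and loses energy at every collision. The main work is to show that all contacts close before a significant amount is lost, and then stay closed.

#### 1.3.3 Products of Projections and Zeno Stability

A single-contact collision is a relaxed orthogonal projection. Lemmas 2 and 4 are relatives, for moving constraints and applied forces, of the estimates on products of projections by Kirchheim et al. (2011) and Meshulam (1996). Induction on the set of constraints already visited is familiar from that literature. Finite-time closure of a loaded contact is a standard Zeno stability phenomenon (Or and Ames, 2011). Here it is needed for several contacts, uniformly as the inertia degenerates.

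## 2 Modeling Assumptions

### 2.1 Setup and Notation

The configuration is $q=(x,y)$, where $x$ describes the body and $y\in\mathbb R^m$, $m\ge1$, describes the limb. There are $n$ smooth frictionless constraints $a_i(q)\ge0$. Put $A=Da$ and $w=A\dot q$. The applied force is $\Upsilon=(\Upsilon_x,\Upsilon_y)$.

**Assumption A (Light Limb).** The kinetic energy is
$$E=\tfrac12\dot q^TM_\epsilon\dot q=\tfrac12\dot x^TM_0(x)\dot x+\tfrac12\epsilon\,\dot q^TM_1(q)\dot q .$$
Here $M_0$ and $M_1$ are smooth, $M_1$ is positive semidefinite, and $M_0$ and $(M_1)_{yy}$ are positive definite.

### 2.2 Impulsive Dynamics

Fix $e\in[0,1)$. Contact impulses are measured in units of $\epsilon$.

**Definition 1.** A *collision* is a velocity change $\dot q^+=\dot q^-+\epsilon M_\epsilon^{-1}A^T\hat P$, with $\hat P\ge0$ and $\hat P\ne0$, such that
$$\hat P_i>0\ \Longrightarrow\ a_i=0,\quad w_i^-\le0,\quad 0\le w_i^+\le-e\,w_i^- .$$
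It is *total* if all $n$ entries of $\hat P$ are positive, and *partial* otherwise.

**Assumption B (Dissipative Motion).** A *motion* is a Lipschitz curve with $a(q)\ge0$ whose velocity is right-continuous, has bounded variation, and satisfies
$$d(M_\epsilon\dot q)=(\Upsilon+\partial_qE)\,dt+\epsilon A^TdP. \tag{1}$$
Each $P_i$ is a finite nonnegative measure carried by $\{t:a_i=0\}$. Each velocity jump is the result of a finite or infinite sequence of collisions. If $n\ge2$, every total collision ends with $w^+=0$.

This includes JBK's plastic complementarity law without pseudo-impulse. It also includes every resolution of a simultaneous impact into single-contact collisions, in any order and with varying coefficients in $[0,e]$. Section 5.2 explains the restriction on total collisions. Our estimates hold for every motion and do not require uniqueness. For existence with analytic data, see Ballard (2000).

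It is convenient to treat collisions one at a time. At each jump we insert into the time axis a parameter interval, with summable lengths, on which $t$ and $q$ are frozen and the collisions occur in order. Points of the enlarged axis are called *instants*. For an interval $I$ of instants, $|I|$ is the elapsed time. We write $P(I)=\sum_iP_i(I)$, never counting a collision at the initial instant.

For $P_i$-almost every instant,
$$a_i=0\quad\text{and}\quad w_i^-\le0\le w_i^+ . \tag{2}$$
At collisions this is Definition 1. Elsewhere it holds because a nonnegative function has zero derivative at an interior zero where it is differentiable.

### 2.3 Jams

**Assumption C (Nondegenerate Jam).** At a configuration $q^*$ with $a(q^*)=0$:

1. $A$ has rank $n$, and $D_ya$ has rank $n-1$;
2. $\mu^TD_ya=0$ for a vector $\mu$ with positive entries;
3. $\sum_i\mu_iD_y^2a_i$ is negative definite on $\ker D_ya$.

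The *mobility* is $k=\dim\ker D_ya=m-n+1$.

These are the usual nondegeneracy conditions for a local maximum of $\min_ia_i$ over $y$. In grasping terms, the limb is immobilized to first order if $k=0$, and only to second order if $k\ge1$ (Rimon and Burdick, 1998).

JBK's Assumption 5 asks that $\left[\begin{smallmatrix}M_\epsilon&A^T\\A&0\end{smallmatrix}\right]$ be invertible at $\epsilon=0$. This means that no nonzero velocity $(0,\dot y)$ lies in $\ker A$, which at $q^*$ says $k=0$.

Write $S=\{1,\dots,n-1\}$.

**Lemma 1.** *Near $q^*$, after multiplying the $a_i$ by positive functions, there are body coordinates $x=(z,h)$ and limb coordinates $y=(\xi,a_S)$, with $\xi\in\mathbb R^k$, such that*
$$g:=\sum_{i=1}^na_i=h-\tfrac12|\xi|^2 .$$
*Moreover, the $(\xi,a_S)$ block of $((M_1)_{yy})^{-1}$ vanishes where $a_S=0$.*

See Appendix A for the proof. The body is confined to $h\ge0$. We call $h$ the *clearance* and $\xi=0$ *dead center*. We work in $\mathcal U=\{a\ge0,\ |z|\le r_0,\ h\le r_0\}$, for a small fixed $r_0$.

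### 2.4 Dynamics near a Jam

Let $\langle\cdot,\cdot\rangle$ be the form $\epsilon M_\epsilon^{-1}$ on covectors. It is smooth up to $\epsilon=0$. Its $xx$, $xy$ and $yy$ blocks are, respectively,
$$\epsilon M_0^{-1}+O(\epsilon^2),\qquad O(\epsilon),\qquad ((M_1)_{yy})^{-1}+O(\epsilon).$$
Let $N$ be the $\xi\xi$ block of $((M_1)_{yy})^{-1}$, and put
$$\Gamma_{ij}=\langle da_i,da_j\rangle,\qquad \gamma=\Gamma\mathbf 1,\qquad s=\dot g=\textstyle\sum_iw_i,\qquad F=1+|\dot y|^2+|\Upsilon_y|/\epsilon .$$

Suppose that $E$ and $\Upsilon$ are bounded. Then $\dot x=O(1)$ and $\dot y=O(\epsilon^{-1/2})$. The Coriolis force is $O(1)$ in $x$ and $O(\epsilon|\dot q|^2)$ in $y$. Since $da_n=dh-\xi\cdot d\xi-\sum_{i\in S}da_i$, equation (1) gives
$$\begin{aligned}
d\dot x&=O(\epsilon)|dP|+O(1)\,dt,\\
d\dot\xi&=-N\xi\,dP_n+O(g+\epsilon)|dP|+O(F)\,dt,\\
dw&=\Gamma\,dP+\varphi\,dt,\qquad |\varphi|+|\dot\Gamma||w|=O(F),\\
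ds&=\gamma\cdot dP-W\,dt,\qquad W=|\dot\xi|^2+O(1+|\xi|F).
\end{aligned}\tag{3}$$
Here
$$\gamma_i=O(\epsilon+|\xi|g)\quad(i\in S),\qquad \gamma_n=\xi^TN\xi+O(\epsilon+|\xi|g). \tag{4}$$
Because $\mu>0$, any $n-1$ of the covectors $D_ya_i$ are independent. Every proper principal submatrix of $\Gamma$ is therefore uniformly positive definite on $\mathcal U$.

## 3 Collisions in a Narrow Cone

Throughout this section $n\ge2$. On the interval considered we assume
$$|\Gamma|\le L,\qquad \Gamma_{JJ}\ge L^{-1}\mathrm{Id}\ \text{ for all proper }J,\qquad |\gamma|\le\eta,\qquad |\varphi|+|\dot\Gamma||w|\le f. \tag{5}$$
Constants $c,C>0$ depend only on $n,e,L$, and $\eta>0$ is sufficiently small in terms of these. Smallness of $\gamma$ says that the feasible cone is narrow in the kinetic metric.

Definition 1 gives, at every collision,
$$-(w^++w^-)\cdot\hat P\ \ge\ \tfrac{1-e}{1+e}\,(w^+-w^-)\cdot\hat P=\tfrac{1-e}{1+e}\,\hat P^T\Gamma\hat P. \tag{6}$$
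For a partial collision the right side is at least $c|\hat P|^2$. Hence
$$|\hat P|\le C|w^-|\ \text{ at partial collisions},\qquad |w^+|\le C|w^-|\ \text{ at all collisions}. \tag{7}$$
By (2), the measure $(w^++w^-)\cdot dP$ vanishes away from collisions.

Define
$$p=\Gamma_{SS}^{-1}w_S,\qquad U=(w_S\cdot p)^{1/2},\qquad b=-\Gamma_{SS}^{-1}\Gamma_{Sn},\qquad \sigma=w_n+b\cdot w_S .$$
The quantity $U\asymp|w_S|$ is the speed at which the limb rattles. Since $b=\mathbf 1-\Gamma_{SS}^{-1}\gamma_S$, we have $\sigma=s+O(\eta U)$. Differentiation gives
$$dp=dP_S-b\,dP_n+O(f)\,dt, \tag{8}$$
$$d(U^2)=(w^++w^-)\cdot dP-(\sigma^++\sigma^-)\,dP_n+O(fU)\,dt. \tag{9}$$

### 3.1 Small Collisions

Small collisions cannot add up to a large deflection, however many there are.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $I=(\tau,\tau')$. Suppose that $f|I|\le\beta$, that every collision in $I$ has $|\hat P|\le\beta$, and that $|w(\tau)|>C_1\beta$. Then $P(I)\le C_1\beta$, and $|w-w(\tau)|\le C_1\beta$ on $I$.*

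*Proof.* For each contact that acts in $I$, let $\tau_i$ be the infimum of the support of $P_i|_I$. If $\tau_i\in I$ is an atom of $P_i$, then $|w_i(\tau_i)|\le C\beta$ by (2). Otherwise (2) holds at instants decreasing to $\tau_i$, and right-continuity gives $w_i(\tau_i)=0$.

Relabel these contacts so that $\tau_1\le\dots\le\tau_l$, and put $\tau_{l+1}=\tau'$. We show by induction that $P((\tau,\tau_j])\le C\beta$ for $j\le l$. This is clear for $j=1$.

Assume it for $j$, and put $J=\{1,\dots,j\}$. Then $w$ varies by at most $C\beta$ on $[\tau,\tau_j]$, so $|w_J|\le C\beta$ there. For large $C_1$ it follows that $J$ is proper. Only $P_J$ acts on $(\tau_j,\tau_{j+1})$, where by (6)
$$d(w_J^T\Gamma_{JJ}^{-1}w_J)\le Cf|w_J|\,dt,\qquad d(\Gamma_{JJ}^{-1}w_J)=dP_J+O(f)\,dt .$$
The first relation keeps $|w_J|\le C\beta$. The second then bounds the nonnegative measure $P_J$ on that interval by $C\beta$. If $j<l$, adding the collision at $\tau_{j+1}$ completes the step. The case $j=l$ gives the lemma. ∎

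### 3.2 Opening Motions

**Lemma 3.** *If $\inf_I\sigma>0$ on $I=[\tau,\tau']$, then $P(I)\le C\,(U(\tau)+f|I|)$.*

*Proof.* All collisions in $I$ are partial, since a total one gives $\sigma=0$. By (9), there is a constant $C_2$ such that $\Phi=U-C_2ft$ satisfies $d\Phi\le-f\,dt$. At a collision,
$$c|\hat P|^2\le(U^-)^2-(U^+)^2\le2U^-(\Phi^--\Phi^+). \tag{10}$$

Fix $0<\sigma_0\le\inf_I\sigma$ and a small constant $\theta$. Starting with $\tau_0=\tau$, put $R_j=U(\tau_j)+\sigma_0$. Let $\tau_{j+1}$ be the first instant with $\Phi\le\Phi(\tau_j)-\theta R_j$, or $\tau'$ if there is none. Each block but the last lowers $\Phi$ by at least $\theta\sigma_0$, so there are finitely many.

On $I_j=(\tau_j,\tau_{j+1})$ we have $f|I_j|\le\theta R_j$ and $U\le2R_j$. By (10), every collision there has size at most $C\sqrt\theta R_j$. Also $|w(\tau_j)|\ge cR_j$. For small $\theta$, Lemma 2 gives $P(I_j)\le CR_j$. By (10), a collision at $\tau_{j+1}$ obeys the same bound.

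Summing the decrements of $\Phi$, and using its monotonicity for the last block, gives
$$\sum_jR_j\le(1+\theta^{-1})\big(U(\tau)+C_2f|I|\big)+\sigma_0 .$$
Let $\sigma_0\to0$. ∎

**Corollary 1.** *Suppose that $U\le\bar U$ and $W\ge W_0$ on $I=[\tau,\tau']$, where $\bar U>0$. Then, with $\omega=C\eta f-W_0$,*
$$s(\tau')\le\max\{s(\tau)+\omega|I|,\ \omega|I|,\ 0\}+C\eta\bar U .$$

*Proof.* Choose $s_0=C\eta\bar U$ so that $s\ge s_0$ implies $\sigma\ge\eta\bar U$. We may assume $s(\tau')>s_0$. If $s>s_0$ throughout $I$, integrate $ds=\gamma\cdot dP-W\,dt$ and apply Lemma 3.

Otherwise let $\tau''$ be the supremum of the instants with $s\le s_0$. A collision that carries $s$ above $s_0$ is partial, so (7) gives $s^+\le s^-+C\eta(\bar U+|s^-|)$. Thus $s(\tau'')\le C\eta\bar U$. Now integrate over $[\tau'',\tau']$, where $s\ge s_0$. ∎

### 3.3 Bounds on Speed and Impulse

**Lemma 4.** *Suppose that $|s|\le\bar s$ and $g\le\bar g$ on $I=[\tau,\tau']$, where $\bar s,\bar g>0$. Then*
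$$U(\tau')\le C\Big(\bar s+\sqrt{f\bar g}+\min\{U(\tau),\ \bar g/|I|\}\Big).$$

*Proof.* Choose a small constant $\theta$ and then a large constant $C_3$. Put $U_*=C_3(\bar s+\sqrt{f\bar g})$.

Consider an instant at which $R:=U\ge U_*$. Since $|\sum_iw_i|\le R/C_3$, some $w_i$ is at most $-c_1R$. Follow the motion until a collision larger than $\theta R$ occurs, or time $4\bar g/(c_1R)$ elapses, or $I$ ends. Call this a *stage*.

The duration of the stage times $f$ is at most $\theta R$, so Lemma 2 applies. Before the last instant of the stage, the impulse is at most $C\theta R$ and $w_i\le-c_1R/2$. Since $0\le a_i\le\bar g$, the stage lasts at most $2\bar g/(c_1R)$. It therefore ends with a large collision or at $\tau'$. By (7), $U\le CR$ throughout.

If the large collision is total, it leaves $U=0$. If it is partial, then (6), (7) and (9) show that afterwards
$$U^2\le R^2-c\theta^2R^2+C(\bar s+\eta R)R+Cf\bar g\le(1-c\theta^2/2)R^2 .$$

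Beginning at $\tau$, run successive stages while they start with $U\ge U_*$. Otherwise wait for the next instant with $U\ge U_*$. There are finitely many stages, because $U$ has bounded variation. By (7), a wait ends with $U\le CU_*$. Hence $U\le CU_*$ from the first wait onward.

Before the first wait, the starting values $R_j$ decrease geometrically from $U(\tau)$. If $\tau'$ lies in stage $j$ of this initial run, then
$$U(\tau')\le CR_j,\qquad R_j\le U(\tau),\qquad |I|\le\sum_{i\le j}C\bar g/R_i\le C\bar g/R_j .$$
This proves the bound. ∎

**Lemma 5.** *If $U\le\bar U$ on a closed interval $I$, then*
$$P(I)\le C\,(P_n(I)+\bar U+f|I|).$$
*If also $0<g_0\le g\le\bar g$ on $I$, then*
$$P(I)\le Cg_0^{-1}\big(\bar g\bar U+(\bar U^2+f\bar g)|I|\big).$$

*Proof.* The first bound is the integral of (8). By (2), $a_S\cdot dP_S=0$, so
$$d(a_S\cdot p)=U^2dt-(a_S\cdot b)\,dP_n+O(fg)\,dt .$$
Where $P_n$ acts we have $a_n=0$, and so $a_S\cdot b\ge g/2$. Integrating bounds $P_n(I)$, and the first bound then gives the second. ∎

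## 4 The Massless Limit

Constants may now depend on the system, on $e$, and on the numbers $B$ and $V$ in the statements. They do not depend on $\epsilon$, on the initial clearance, or on the motion.

### 4.1 An Immobile Limb Is Plastic

**Theorem 1.** *Let Assumptions A–C hold with $k=0$, and let $B>0$. For all sufficiently small $\epsilon$, every motion in $\mathcal U$ with $E\le B$ and $|\Upsilon|\le B$ satisfies*
$$\dot h(t')\le\max\{\dot h(t),0\}+C(\sqrt\epsilon+t'-t)\qquad(t\le t'). \tag{11}$$
*Any sequence of such motions on $[0,T]$ with $\epsilon\to0$ has a subsequence along which $x$ converges uniformly to a curve whose velocity has bounded variation. At each $t\in(0,T)$ this velocity is continuous if $h(t)>0$. If $h(t)=0$, then*
$$\dot h^+=0,\qquad M_0(\dot x^+-\dot x^-)\in\mathbb R\,dh . \tag{12}$$

Equation (12) is the body component of JBK's plastic impact map into the mode with all $n$ contacts closed. Indeed, their map solves $A\dot q^+=0$ and $M_\epsilon(\dot q^+-\dot q^-)\in\operatorname{range}A^T$ at $\epsilon=0$.

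*Proof.* Here $n=m+1\ge2$, there is no $\xi$, and $s=\dot h$. By (3) and (4), hypothesis (5) holds with $\eta=C\epsilon$ and $f=C/\epsilon$. Also $U\le C/\sqrt\epsilon$ and $|W|\le C$. Corollary 1 gives (11).

The body momentum $(M_\epsilon\dot q)_x=M_0\dot x+O(\sqrt\epsilon)$ is bounded. By (1) and Lemma 1, its $z$ components are uniformly Lipschitz. Its $h$ component is uniformly Lipschitz apart from the increasing term $\epsilon P_n$. The theorems of Arzelà–Ascoli and Helly give a subsequence along which $x$ converges uniformly and $\dot x$ converges pointwise to a function of bounded variation.

In the limit, $(M_0\dot x)_z$ is continuous, and (11) gives $\dot h^+\le\max\{\dot h^-,0\}$. At a zero of $h$ we have $\dot h^-\le0\le\dot h^+$, which proves (12). On an interval where $h\ge g_0>0$, Lemma 5 gives $\epsilon P(I)\le C(\sqrt\epsilon+|I|)/g_0$. The limit has no jump there. ∎

### 4.2 A Mobile Limb Is Elastic

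**Theorem 2.** *Let Assumptions A–C hold with $k\ge1$, let $B,V>0$, and put $K_0=2+2(B+1)/V$. There are $h_*,C>0$ such that the following holds whenever $0<h_0\le h_*$ and $0<\epsilon\le h_0^5$.*

*Let $\Upsilon$ be a locally Lipschitz function of $(t,q,\dot q)$ with $|\Upsilon_x|\le B$ and $|\Upsilon_y|\le\epsilon B$. Consider any motion on $[0,3h_0/V]$ that starts in $\mathcal U$ with*
$$|z|\le r_0/2,\qquad h=h_0,\qquad \dot h=-V,\qquad |\dot q|\le B,\qquad |\xi|\ge K_0h_0 .$$
*Then $\{t:h(t)\le\sqrt\epsilon\}$ is an interval $[t^-,t^+]$ of length at most $C\sqrt\epsilon$, on which all contacts are closed. Moreover $\dot h(t^-)\le-V/2$, and*
$$|\dot h(t^+)+\dot h(t^-)|+\big|(M_0\dot x)_z(t^+)-(M_0\dot x)_z(t^-)\big|\le C\sqrt\epsilon . \tag{13}$$

Thus the body is reflected specularly in its own kinetic metric, up to $O(\sqrt\epsilon)$. At clearance $h_0$ the feasible postures extend to $|\xi|=\sqrt{2h_0}$. The condition on $\xi$ therefore excludes a fraction $O(h_0^{k/2})$ of their volume.

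The proof uses the following standard fact, proved in Appendix B.

**Lemma 6.** *Fix $\epsilon>0$ and let $\Upsilon$ be locally Lipschitz. Suppose that at some time $a=w=0$ and all entries of $\lambda=-\Gamma^{-1}\varphi$ are positive. Then $a$ remains zero for a positive time.*

*Proof of Theorem 2.* Below, $o(1)$ tends to zero with $h_0$, uniformly over the motions considered. If $n=1$, put $U=0$.

Collisions do not increase $E$, and the applied power is at most $C\sqrt E$. Hence $E\le C$ and $x$ moves by $O(h_0)$. The motion stays in $\mathcal U$, and (3) holds with $F\le C(1+|\dot\xi|^2+U^2)$.

**Step 1: Approach.** Follow the motion up to the first instant at which one of the following fails:
$$|\xi|^2<h,\qquad \dot h<-V/2,\qquad |\dot\xi|<B+1,\qquad U<h_0^{-1/4}.$$
We claim that only the first can fail. Assume that it does not fail initially. At most time $2h_0/V$ elapses, so $|\xi|\ge2h_0$. Thus $h\ge4h_0^2$ and $g\ge h/2>0$. If $n=1$, no contact force acts.

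If $n\ge2$, then (5) holds with $\eta=Ch_0$ and $f=Ch_0^{-1/2}$. The quantity $s=\dot h-\xi\cdot\dot\xi$ is bounded. This remains true at the last instant, since a collision there is partial and changes $s$ by at most $C\eta|w^-|$. Lemma 4 gives $U\le C$, so we may take $f=C$.

On a stretch where $\ell/2\le h\le\ell$, Lemma 5 now bounds the impulse by $C$. For every $n$, then, (3) shows that $\dot\xi$ changes by $O(\sqrt\ell)$ and $\dot h$ by $O(\ell)$ on such a stretch. Summing over dyadic $\ell\le h_0$ proves the claim.

We have reached an instant, possibly the initial one, at which
$$h=:\rho^2\in[h_0^2,h_0],\qquad \rho\le|\xi|\le\sqrt2\rho,\qquad \dot h=-V+o(1),\qquad |\dot y|\le C .$$
In particular $\epsilon\le\rho^5$.

**Step 2: Rescaling.** In Steps 2–4 we restart the clock at this instant and measure time, $a$ and $g$ in units of $\rho^2$. This leaves $w,s,U,P,\Gamma$ unchanged and multiplies $f$ and $W$ by $\rho^2$. Put $X=\xi/\rho$ and $H=h/\rho^2$, and let a prime denote the new time derivative. Then $g=H-|X|^2/2$. Initially $H=1$, $|X|\ge1$, $X'=o(1)$ and $s=-V+o(1)$.

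Let $K_1$ be a constant to be chosen. As long as
$$H'<-V/2,\qquad |X'|<K_1,\qquad U<1/\rho, \tag{14}$$
at most time $2/V$ elapses. In the original units, Steps 1–4 thus take at most $2h_0/V$. Under (14), hypothesis (5) holds with $\eta=C\rho^2$ and $f=C$, and (3)–(4) become
$$\begin{aligned}
ds&=\rho^2X^TNX\,dP_n+o(\rho^2)|dP|-W\,dt,\qquad W=|X'|^2+o(1),\\
|dX'|&\le C_0\rho^2|dP|+o(1)\,dt,\qquad |dH'|\le o(\rho^2)|dP|+o(1)\,dt .
\end{aligned}\tag{15}$$
The constant $C_0$ does not depend on $K_1$.

Steps 3 and 4 show that the motion reaches a state with
$$a=w=0,\qquad H\ge c,\qquad |X'|\le K_1,\qquad H'=-V+o(1). \tag{16}$$

**Step 3: Capture by one contact.** Let $n=1$, and fix $\bar e\in(e,1)$. The first collision occurs at a height $H_1\ge1/4$ with incoming speed $V+o(1)$. Let $H_j$ be the height of collision $j$, and let $v_j$ be the outgoing value of $s$.

Choose $\nu>0$ with $(1+\nu)4\bar e/(1+\bar e)^2<1$, and put
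$$\underline H=\frac14\prod_{j\ge1}\Big(1-(1+\nu)\frac{4\bar e^{\,j}}{(1+\bar e^{\,j})^2}\Big)>0 .$$
We prove inductively that $v_j\le\bar e^{\,j}V$, that the incoming speed is at most $2\bar e^{\,j-1}V$, and that $H_j$ is at least the product truncated after $j-1$ factors.

Suppose that these bounds hold through collision $j$. Since $|X|^2=2H$ at collisions, (15) bounds the accumulated $\rho^2P$ by a constant independent of $j$ and $K_1$. For large $K_1$, it follows that (14) holds and $H'=-V+o(1)$ until the next collision.

Just after collision $j$ we have $X\cdot X'=H'-v_j$, so
$$|X'|^2\ge(1-o(1))\frac{(V+v_j)^2}{2H_j}.$$
If $v_j>0$, the ensuing flight obeys $g''=-W$, with $W$ constant up to a factor $1+o(1)$. It ends with incoming speed $(1+o(1))v_j$ and lasts at most
$$(1+o(1))\frac{4H_jv_j}{(V+v_j)^2}.$$
Since $v/(V+v)^2$ increases on $[0,V]$, this gives the bounds for $j+1$.

Either some $v_j$ vanishes, or the collisions accumulate with $g,s\to0$. By Definition 1 and positive definiteness of $\Gamma$, no collision can start from $w^-=0$. In both cases we reach (16).

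**Step 4: Capture by several contacts.** Let $n\ge2$, and add $|X|>1/2$ to the conditions (14). By (15) and the first part of Lemma 5, on any interval $I$ where $U\le\bar U$,
$$c_0\rho^2P(I)\le\Delta s+\int_IW\,dt+C\rho^2(\bar U+|I|). \tag{17}$$
Here $\Delta s$ is the increment of $s$, and $c_0$ does not depend on $K_1$. Set
$$K_1=4+C_0(V+1)/c_0,\qquad T_1=K_1^{-2}.$$
Let $\delta>0$ be a small constant, chosen below. The constants $C$ do not depend on $\delta$, but the terms $o(1)$ may. Let $\tau_1$ be the first instant with $g\le\delta$. Follow the motion until time $T_1$ after $\tau_1$, or until one of the four conditions fails.

*(a) No condition fails.* By (7), $U\le C/\rho$ up to and including the last instant. Corollary 1 gives $s\le o(1)$, and (17) gives $s\ge-C$. Lemma 4 then improves the speed bound to $U\le C$.

Up to $\tau_1$, Lemma 5 bounds the impulse by $C/\delta$, so $X'=o(1)$ there. Applying (17) to the whole interval gives
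$$c_0\rho^2P\le V+K_1^2T_1+o(1)=V+1+o(1).$$
By (15), $|X'|<K_1-1$ and $H'=-V+o(1)$. Also $X$ moves by at most $K_1T_1+o(1)<1/2$. Thus no condition fails.

The motion therefore runs through a *window* of duration $T_1$ beginning at $\tau_1$. On this window $g\le2\delta$, $s\le o(1)$ and $U\le C$.

*(b) Small gaps force small velocities.* Suppose that a subinterval of the window has duration $2\beta$, and that on it
$$g\le\beta^2,\qquad s\le\beta,\qquad \rho^2U\le\beta .$$
We claim that $|w|\le C_4\beta$ at its last instant.

By (17), $s(\tau)\le s(\tau')+C\beta$ for $\tau<\tau'$ in the subinterval. The time average of $s$ over the first half is at least $-\beta$. Hence $|s|\le C\beta$ on the second half. Lemma 4, applied there with $\bar g=\beta^2$, proves the claim.

Take $\beta=\sqrt{2\delta}$ and discard an initial part of the window of duration $2\beta$. On the remainder, $|w|+\sqrt g\le C\sqrt\delta$. For small $\delta$ we get $X\cdot X'=H'-s\le-V/2$. As $|X|^2\le2$, it follows that $W\ge W_0:=V^2/10$.

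*(c) The velocities vanish in finite time.* Fix an instant in the remaining window. Let $Z$ be the supremum of $|w|+\sqrt g$ from that instant to the end, and suppose $Z>0$. Then $|s|\le nZ$. By Corollary 1, $s\le C\rho^2Z$ once time $2nZ/W_0$ has passed.

Put $\alpha=1/(4C_4+4)$. Every later interval of duration $3nZ/W_0$ contains an instant with $g<\alpha^2Z^2$. Otherwise Lemma 5 would bound its impulse by $CZ$, and we would have
$$\Delta s\le C\rho^2Z-3nZ<-2nZ,$$
which is impossible.

Together these facts give $g\le\alpha^2Z^2+C\rho^2Z^2\le4\alpha^2Z^2$ after time $CZ$. Apply (b) with $\beta=2\alpha Z$. After time $C_5Z$, and for the rest of the window,
$$|w|+\sqrt g\le Z/2 .$$
Repeating this argument, the supremum vanishes after a total time $O(\sqrt\delta)$. Choose $\delta$ so that this time, including the discarded part, is less than $T_1$. We have reached (16).

**Step 5: Passage through dead center.** Return to the original units, and define
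$$\frac1{m_h}=(M_0^{-1})_{hh},\qquad r^2=\epsilon+|\xi|^2,\qquad \Omega=\frac\epsilon{m_h}+\xi^TN\xi\asymp r^2,\qquad Q=\Omega|\dot\xi|^2 .$$
At the state (16), $X\cdot X'=H'$, so $Q$ has a value $Q_0\asymp1$. Follow the motion as long as $a=0$ and $Q_0/2\le Q\le2Q_0$. During this time $|\dot\xi|\asymp1/r$ and $r^2=\epsilon+2h$.

*The contacts stay loaded.* We have $dP=\lambda\,dt$. With $\zeta_i=\lambda_i-\lambda_n$,
$$\sum_i\lambda_i\,da_i=\lambda_n\,dg+\sum_{i\in S}\zeta_i\,da_i .$$
By Section 2.4, $\langle dg,da_i\rangle=O(\epsilon)$ for $i\in S$, and $\langle dg,dg\rangle=\Omega(1+O(r))$. The equations $\ddot a_S=0$ and $\ddot g=0$ therefore read
$$\Gamma_{SS}\zeta=O(\epsilon|\lambda_n|+r^{-2}),\qquad \Omega(1+O(r))\lambda_n+O(\epsilon|\zeta|)=|\dot\xi|^2(1+O(r)).$$
Consequently
$$\lambda_n=(1+O(r))\frac{|\dot\xi|^2}{\Omega}\asymp r^{-4},\qquad \zeta=O(r^{-2}).$$
All multipliers are positive. By Lemma 6, and because no collision starts from $w^-=0$, the condition $a=0$ cannot be the first to fail.

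*The quantity $Q$ is nearly conserved.* Substituting the multipliers, and using $\langle dh,dg\rangle=\epsilon(1+O(r))/m_h$, gives
$$\ddot\xi=-\frac{|\dot\xi|^2}{\Omega}N\xi+O(r^{-2}),\qquad \ddot h\ge c\,\epsilon r^{-4}-C. \tag{18}$$
Also $\dot\Omega=2\xi^TN\dot\xi+O(r)$. The leading terms in $\dot Q$ cancel, leaving $\dot Q=O(1/r)$.

To integrate this bound, put $\pi=(M_0\dot x)_z$ and write
$$E=\tfrac12m_h\dot h^2+\tfrac12\pi^T((M_0)_{zz})^{-1}\pi+O(\epsilon/r^2).$$
There are no collisions, so $\dot E=O(1)$. The constraints do not involve $z$, so by (1) the momentum $\pi$ changes by $O(\Delta t+\sqrt\epsilon)$ in time $\Delta t$. Between two times at which $r$ takes the values $r_1$ and $r_2$, it follows that
$$\big|\Delta(m_h\dot h^2)\big|\le C\big(\Delta t+\sqrt\epsilon+\epsilon/r_1^2+\epsilon/r_2^2\big). \tag{19}$$

Comparison with the state (16) gives a constant $K_2$ such that $|\dot h|\ge V/2$ whenever $h\ge K_2\epsilon$. When $h\le K_2\epsilon$, (18) gives $\ddot h\ge c/\epsilon$. So $h$ decreases to $K_2\epsilon$, spends time $O(\epsilon)$ below that level, and then increases. Therefore
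$$\int\frac{dt}r\le C\int_0^{Ch_0}\frac{dh}{\sqrt h}+C\sqrt\epsilon=o(1).$$
Thus $Q=Q_0+o(1)$, and the contacts remain closed until time $3h_0/V$.

*The rebound.* Up to the state (16) we had $h\ge ch_0^2>\sqrt\epsilon$. Hence $h$ crosses the level $\sqrt\epsilon$ exactly twice, both times while sliding. The crossings occur by time $2h_0/V+O(\sqrt\epsilon)$ and are $O(\sqrt\epsilon)$ apart. Between them, $m_h$ and $\pi$ change by $O(\sqrt\epsilon)$. By (19), so does $m_h\dot h^2$. Since $\dot h(t^-)\le-V/2$ and $\dot h(t^+)\ge V/2$, this proves (13). ∎

## 5 Discussion

### 5.1 Massless Limbs

Let $x$ be the height of the body above its lowest position. The foot of the Introduction, with half-length $\ell$, has $a_{1,2}=x\pm\ell\sin y_1$. Its jam at the origin has $k=0$. Carrying the ankle on a crank of radius $R$ gives
$$a_{1,2}=x-R(1-\cos y_2)\pm\ell\sin y_1,$$
for which $k=1$. A frictionless eccentric wheel, $a=x-R(1-\cos y)$, is the simplest mobile example.

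The crank shows that the rank condition has physical content. Locking the remaining massless joint restores invertibility of JBK's block matrix, but it also changes the limiting restitution from $1$ to $0$. For the motions of Theorem 2, a massless model needs a reflecting reset map, even if all its materials are plastic.

### 5.2 The Base Assumptions

The following examples have unit body mass, limb inertia $\epsilon$ and no applied force.

*Dissipation.* With perfectly elastic collisions the foot returns the body's energy, as in the wedge billiard of Galperin (2003). Theorem 1 needs $e<1$.

*Total collisions.* Let the foot slide on its heel until its toe lands. Imposing $w^+=-ew^-$ on both contacts at once gives the body restitution $e$ by definition. Resolving the same impact one contact at a time gives restitution $0$ in the limit, by Theorem 1. The last clause of Assumption B is therefore needed. Baranyai and Várkonyi (2017) report a corresponding disagreement between the two kinds of law.

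*Dead center.* Take $a=h-\xi^2/2$, with $\xi(0)=ch_0$ and $\dot\xi(0)=-cV$. The limb flies straight to the vertex, where the body can rebound with restitution $e$. The order $h_0$ of the excluded neighborhood in Theorem 2 cannot be reduced.

*Degenerate jams.* Add to this system a joint stop $\xi\ge0$, so that $\mu$ has a zero entry. A sliding motion reaches the vertex with all its energy in the limb. One collision with the stop, of coefficient $e$, sends it back along the same path at $e$ times the speed. Intermediate restitution thus occurs when Assumption C fails.

### 5.3 Actuation and Damping

Theorem 1 allows bounded actuator forces, whereas Theorem 2 allows only limb forces comparable to the limb's weight. We have not proved an elastic limit for actuated limbs. Fixed viscous joint damping should change the answer, since $\int|\dot\xi|^2dt$ grows like $\log(1/\epsilon)$ along the motions of Step 5. We do not determine that limit.

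## 6 Conclusion

At a nondegenerate frictionless jam, and under the hypotheses of Theorems 1 and 2, a limb of vanishing mass hides the restitution of its contacts from the body. The body stops if the limb has no first-order mobility, and it is reflected if the limb has some. Friction and the simultaneous jamming of several limbs remain open. In the second case it is natural to ask when the limit also reproduces impulse–velocity complementarity between the limbs.

## Appendix

### A. Proof of Lemma 1

All coordinate changes below have the form $(x,y)\mapsto(\tilde x(x),\tilde y(x,y))$. They preserve Assumption A, and $K=((M_1)_{yy})^{-1}$ transforms as a form on limb covectors. Multiplying a constraint by a positive function preserves Assumption B.

The left kernel of $D_ya$ is spanned by $\mu$, and $\mu_n\ne0$. Hence $D_ya_S$ has full rank, and $a_S$ extends to limb coordinates $(\xi,a_S)$. Replace $\xi$ by $\xi-K_{\xi S}K_{SS}^{-1}a_S$, with the coefficient evaluated at $(x,\xi,0)$. This makes the mixed block vanish on $\{a_S=0\}$.

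On that set $\mu\cdot a=\mu_na_n$. By Assumption C, $a_n(x,\xi,0)$ has a nondegenerate maximum in $\xi$ at $q^*$. The Morse lemma with parameters gives a change $\xi\mapsto\tilde\xi(x,\xi)$ after which $a_n(x,\xi,0)=h(x)-|\xi|^2/2$. The mixed block still vanishes. If $k=0$, these two changes are unnecessary.

By Taylor's formula,
$$a_n=h-\tfrac12|\xi|^2-\sum_{i\in S}c_i(q)a_i,\qquad c_i(q^*)=\mu_i/\mu_n>0 .$$
Replace $a_i$ by $c_ia_i$, both as a constraint and as a coordinate. On $\{a_S=0\}$ this only rescales $da_i$, so the mixed block remains zero. Finally, $dh=\sum_ida_i\ne0$ at $q^*$ because $A$ has rank $n$. Thus $h$ extends to body coordinates $(z,h)$ centered at the jam. ∎

### B. Proof of Lemma 6

Use $(a,z,\xi)$ as configuration coordinates. Let $Y$ consist of $t,z,\xi$ and the momenta conjugate to $(z,\xi)$. Contact forces do not enter the equations for $Y$, so it is Lipschitz in time.

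The variables $(a,w,Y)$ determine the time and state, and $\lambda$ is a locally Lipschitz function of them. Hence $\bar\lambda(t)=\lambda(0,0,Y(t))$ is Lipschitz, and its entries stay bounded away from zero for a short time. Put
$$\mathcal V=\tfrac12w^T\Gamma^{-1}w+\bar\lambda\cdot a .$$
Since $dw=\Gamma(dP-\lambda\,dt)$, relations (2) and (6) give
$$d\mathcal V\le\big[(\bar\lambda-\lambda)\cdot w+\dot{\bar\lambda}\cdot a+C|w|^2\big]dt\le C(|a|+|w|^2)\,dt\le C\mathcal V\,dt .$$
The constants here may depend on $\epsilon$ and the motion. Initially $\mathcal V=0$, so Gronwall's inequality keeps it zero. ∎
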